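\documentclass[reqno]{amsart}
\usepackage{amssymb,amsthm,mathtools,bm,enumerate}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\renewcommand\P{\mathbb{P}}
\newcommand\E{\mathbb{E}}
\newcommand\R{\mathbb{R}}
\newcommand{\growth}{\mathrm{growth}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title[Smoothed Growth of Complete and Rook Pivoting]{On the Smoothed Growth Factor of\\ Complete and Rook Pivoting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Complete and rook pivoting are the standard safeguards against large growth in Gaussian elimination: their worst-case growth factors are quasi-polynomial, while that of partial pivoting is exponential. We show that this advantage disappears under smoothed analysis. Take the worst $n\times n$ matrix of norm at most one, add Gaussian noise of size $n^{-a}$ for a fixed $a>0$, and eliminate in exact arithmetic. First, we prove that the growth factor under complete pivoting is $n^{\Theta(\log\log n)}$, as it is under partial pivoting. The upper bound holds for every rule whose choices are unaffected by deleting rows and columns that it has not selected. Second, we prove that rook pivoting, with its usual search, is strictly worse than both, with growth $n^{\Omega((\log n)^{0.03})}$. Both lower bounds hold at every non-singular point of a ball of inverse polynomial radius. They rest on the fact that pivot choices can measure a perturbation and cancel it.
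\end{abstract}

\maketitle

\section{Introduction}

Each step of Gaussian elimination selects a non-zero entry of the current matrix, the pivot, and replaces the matrix by its Schur complement with respect to that entry. For a non-singular $A\in\R^{n\times n}$, the outcome is a factorization $P_1AP_2=LU$, where the permutations $P_1,P_2$ record the selections. The effect of round-off on this process is governed by
\[
\growth(A)=\max\left\{\|L\|_{\max},\frac{\|U\|_{\max}}{\|A\|_{\max}}\right\},
\]
where $\|\cdot\|_{\max}$ denotes the largest magnitude of an entry \cite[Chapter 9]{higham}. This quantity depends on the rule that selects the pivots. We work in exact arithmetic throughout.

\subsection{Three Pivoting Rules}
\emph{Partial pivoting} selects an entry of largest magnitude in the first remaining column. \emph{Complete pivoting} selects one of largest magnitude in the whole remaining matrix. \emph{Rook pivoting} \cite{nealpoole} starts from the entry that partial pivoting would select. It then scans the row and the column of its current entry in turn, moving to a largest entry whenever this is an improvement, and stops at an entry that is largest in both. The pivot column may be brought to the front by a transposition or by a cyclic shift; our results hold under both conventions.

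In the worst case, the additional searching pays off. Partial pivoting can have growth $2^{n-1}$, whereas Wilkinson \cite{wilkinson} and Foster \cite{foster} proved bounds of the form $n^{O(\log n)}$ for complete and rook pivoting, respectively. Whether these two rules can have superpolynomial growth at all was settled only recently, by Shah and Urschel \cite{shahurschel}, who showed that the worst case is quasi-polynomial for both.

\subsection{Random Perturbations}
Smoothed analysis \cite{spielmanteng} asks whether bad inputs survive noise. Let $G$ denote a matrix of independent standard normal entries, and consider $A+\epsilon G$ with $\|A\|_2\le1$. Without pivoting, the growth factor is polynomial in $n/\epsilon$ with high probability \cite{sst}. Pivoting makes the problem harder, because the pivots depend on the noise. For partial pivoting, Sankar \cite{sankar} obtained the bound $(n/\epsilon)^{O(\log n)}$, and Huang and Tikhomirov \cite{huangtikhomirov} obtained a polynomial bound when $A=0$. Urschel \cite{urschel} then proved Trefethen's conjecture that the growth is $n^{1/2+o(1)}$ when $A=0$. For general $A$ he proved the bound $n^{O(1)}\epsilon^{-O(\log\log n)}$, and suggested that the truth is polynomial for polynomially small $\epsilon$. Spielman and Yu \cite{spielmanyu} have since given lower bounds on the small probability of large growth.

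We are not aware of an earlier smoothed bound for complete or rook pivoting other than the worst-case one. It is natural to expect that these rules remain safer than partial pivoting after perturbation, and perhaps that noise makes their growth polynomial. We show that both expectations are false.

\subsection{Our Contributions}
Urschel points out that his singular value estimates use two features of partial pivoting \cite[Section 5.1]{urschel}: it does not look at later columns, and its choices do not depend on unselected rows. We first show that a two-sided form of the second feature suffices on its own.

Regard a pivoting rule as a measurable map that assigns a pivot sequence to each square matrix with labeled rows and columns. Call it \emph{deletion-stable} if the following holds for almost every $B$ and every $t$: on any square submatrix containing the first $t$ pivots of $B$, the rule selects the same first $t$ pivots. Partial and complete pivoting are deletion-stable, since taking Schur complements commutes with deleting unselected rows and columns.

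\begin{theorem}\label{thm:upper}
For every $\alpha>0$ there are $C_\alpha,n_\alpha$ such that, for all $n\ge n_\alpha$, $A\in\R^{n\times n}$ with $\|A\|_2\le1$, and $\epsilon\in(0,1)$, every deletion-stable rule satisfies
\[
\P\left[\growth(A+\epsilon G)>(n/\epsilon)^{C_\alpha\log\log n}\right]<n^{-\alpha}.
\]
\end{theorem}

Thus polynomially small noise destroys the worst case of complete pivoting. It does not, however, make the growth polynomial. The following lower bound holds for all small perturbations, random or not.

\begin{theorem}\label{thm:complete}
There is an absolute constant $c>0$ such that, whenever $x=\min\{n,1/\epsilon\}$ is sufficiently large, some $A\in\R^{n\times n}$ with $\|A\|_2\le1$ has the following property. Every non-singular $B$ with $\|B-A\|_{\max}\le\epsilon$ satisfies
\[
\growth(B)\ge x^{c\log\log x}
\]
under complete pivoting, and also under partial and rook pivoting, however ties are broken.
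\end{theorem}

The rook search passes through rows and columns that it does not select, and so Theorem \ref{thm:upper} does not apply to it. Its conclusion fails as well.

\begin{theorem}\label{thm:rook}
Whenever $x=\min\{n,1/\epsilon\}$ is sufficiently large, some $A\in\R^{n\times n}$ with $\|A\|_2\le1$ has the following property. Every non-singular $B$ with $\|B-A\|_{\max}\le\epsilon$ satisfies
\[
\growth(B)\ge x^{(\log x)^{0.03}}
\]
under rook pivoting, however ties are broken.
\end{theorem}

Define the \emph{smoothed growth factor} of a rule to be the supremum, over $\|A\|_2\le1$, of the median of $\growth(A+\epsilon G)$. Since $\|n^{-a}G\|_{\max}\le n^{-a/2}$ with probability tending to one, the three theorems give the following comparison.

\begin{corollary}
Fix $a>0$ and let $\epsilon=n^{-a}$. The smoothed growth factor is $n^{\Theta(\log\log n)}$ for both complete and partial pivoting, and is $n^{\Omega((\log n)^{0.03})}$ for rook pivoting. The implied constants depend only on $a$.
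\end{corollary}

In this model, complete pivoting improves on partial pivoting by at most a constant factor in the exponent. For rook pivoting, the classical ranking is reversed: on a random perturbation of the matrix in Theorem \ref{thm:rook}, its growth is superpolynomially larger than that of partial pivoting. Theorem \ref{thm:complete} also shows that the factor $\log\log n$ in \cite{urschel} cannot be removed.

These statements are asymptotic, and the constructions require dimensions far beyond those used in practice. We have not optimized the exponent $0.03$, and we do not determine the exact order for rook pivoting.

\subsection{Remainder of Paper}
Section \ref{sec:upper} contains the proof of Theorem \ref{thm:upper}. Section \ref{sec:amplifier} constructs a matrix with quasi-polynomial growth and additional structure, which both lower bounds use. Theorem \ref{thm:complete} is proved in Section \ref{sec:complete}, and Theorem \ref{thm:rook} in Section \ref{sec:rook}.

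\section{A Smoothed Analysis of Deletion-Stable Pivoting}\label{sec:upper}

Let $B=A+\epsilon G$, fix a deletion-stable rule, and let $T_t$ be the submatrix of $B$ on the first $t$ pivot rows and columns. We adapt the block extension argument of \cite[Section 5.3]{urschel}, which builds on \cite{huangtikhomirov,sankar}. That argument leaves out a set of rows and uses that later columns have not been examined. We leave out both rows and columns. We need only a crude estimate for intermediate singular values; see \cite{nguyen} for sharper ones.

\begin{lemma}\label{lm:smallball}
Let $H=\bar H+\epsilon G\in\R^{a\times b}$, with $\bar H$ fixed and $a\ge b\ge j\ge1$. For all $y>0$,
\[
\P\left[\sigma_{b-j+1}(H)\le\epsilon y\right]\le b^{j}\,(y\sqrt b)^{j(a-b+j)}.
\]
\end{lemma}

\begin{proof}
On this event, $\|H\bm v\|_2\le\epsilon y\|\bm v\|_2$ on a subspace of dimension $j$. By choosing a $j\times j$ minor of largest magnitude in a basis matrix, we obtain a basis with entries in $[-1,1]$ that equals the identity on some set $J$ of $j$ coordinates. Each column of $H$ in $J$ is then within $\epsilon y\sqrt b$ of the span of the columns outside $J$. Fix $J$ and condition on the latter columns. The event now confines $j(a-b+j)$ independent normal variables of variance $\epsilon^2$ to $[-\epsilon y\sqrt b,\epsilon y\sqrt b]$. Summing over $J$ gives the bound.
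\end{proof}

\begin{lemma}\label{lm:extend}
Let $\theta=\epsilon n^{-4\alpha-29}$ and $\omega=(\theta/9n)^2$, with $n$ sufficiently large. With probability at least $1-3n^{-\alpha-1}$, we have $\|B\|_2\le3n$, and the following holds for all $m\ge0$, $1\le s\le n-m$, and $\mu\in(0,1]$. If $T_m$ has at most $s/2$ singular values below $\mu$, then $T_{m+s}$ has fewer than $\sqrt s/2$ singular values below $\omega\mu$.
\end{lemma}

\begin{proof}
Fix $m$ and sets $I,J$ of $s$ rows and $s$ columns. Run the rule for $m$ steps with $I$ and $J$ deleted, and let $T$ be the resulting pivot block. Adjoining $I$ and $J$ to it gives a submatrix
\[
M=\begin{bmatrix}T&Y\\X&Z\end{bmatrix}
\]
of $B$. Conditional on the entries that were not deleted, the noise in $X,Y,Z$ is still independent and normal. Let $Q_k$ contain the left singular vectors for the $k$ smallest singular values of $T$, and let $Q$ be an orthonormal basis for the null space of $[T\;Y]$. Set $j=\lceil\sqrt s/2\rceil$. By Lemma \ref{lm:smallball}, conditioning also on $Y$ in the second case, each of the inequalities
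\begin{equation}\label{eq:good}
\sigma_k(Y^TQ_k)>\theta\quad(1\le k\le\min\{m,s/2\}),\qquad \sigma_{s-j+1}([X\;Z]Q)>\theta
\end{equation}
fails with probability at most $n^{s-(\alpha+7)s}$. For each $s$, there are at most $2n^{2s+2}$ such inequalities as $m,k,I,J$ vary. They therefore all hold with probability at least $1-2n^{-\alpha-1}$. The bound $\|B\|_2\le3n$ fails with exponentially small probability.

Assume these events, and let $I,J$ be the rows and columns of pivots $m+1,\dots,m+s$. By deletion-stability, $T=T_m$ and $M=T_{m+s}$, up to ordering. We use the following observation twice. If $\|H\|_2\le3n$, $\bm v=\bm v_0+\bm v_1$, $\|H\bm v\|_2\ge\mu\|\bm v_1\|_2$, and $\|H\bm v_0\|_2\ge\theta\|\bm v_0\|_2$, then
\begin{equation}\label{eq:split}
\|\bm v\|_2\le\|\bm v_1\|_2+\frac{\|H\bm v\|_2+3n\|\bm v_1\|_2}{\theta}\le\frac{9n}{\mu\theta}\|H\bm v\|_2.
\end{equation}
First take $H=[T\;Y]^T$, and let $\bm v_0$ be the projection of $\bm v$ onto the range of $Q_k$, where $k$ counts the singular values of $T$ below $\mu$. By \eqref{eq:good} and \eqref{eq:split}, all singular values of $[T\;Y]$ are at least $\mu'=\mu\theta/9n$. Next take $H=M$, let $\bm v_0$ be the projection onto the range of $Q$, and use $\mu'$ in place of $\mu$. By \eqref{eq:good}, the hypotheses of \eqref{eq:split} hold on a subspace of codimension $j-1<\sqrt s/2$. On this subspace, $\|M\bm v\|_2\ge\omega\mu\|\bm v\|_2$.
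\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $s_i=2^{2^i}$, and let $\ell=O(\log\log n)$ be the least index with $s_\ell>2n$. On the event of Lemma \ref{lm:extend}, we claim that every $T_t$ has fewer than $s_i/2$ singular values below $\omega^{\ell-i}$. This is trivial for $i=\ell$. To pass from $i+1$ to $i$, apply the lemma with $s=\min\{t,s_{i+1}\}$ and $m=t-s$. For $i=0$, we obtain $\|T_t^{-1}\|_2\le\omega^{-\ell}$ for all $t$.

The entries of $U$ are entries of Schur complements, and so are at most $3n+9n^2\omega^{-\ell}$ in magnitude. Column $t$ of $L$ is the combination of the first $t$ pivot columns with coefficients $T_t^{-1}\bm e_t$, and so has norm at most $3n\omega^{-\ell}$. Finally, $\|B\|_{\max}\ge\epsilon$ outside an event of probability at most $(0.8)^{n^2}$.
\end{proof}

\section{A Completely Pivoted Amplifier}\label{sec:amplifier}

Shah and Urschel \cite{shahurschel} proved that complete pivoting can have growth $2^{\Omega(q^2)}$ in dimension $2^{O(q)}$. We need such a matrix with several further properties, and so give a self-contained construction.

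In this section, elimination is performed without interchanges. Write $W=LD\hat U$, with $L,\hat U$ unit triangular and $D=\mathrm{diag}(p_s)$. The \emph{elimination vectors} of $W$ are $\bm u_s=L^{-T}\bm e_s$ and $\bm v_s=\hat U^{-1}\bm e_s$. Equivalently, $\bm v_s$ is the vector in $\bm e_s+\mathrm{span}\{\bm e_i:i<s\}$ annihilated by the first $s-1$ rows of $W$, and $\bm u_s$ is the same vector for $W^T$. We call $W$ \emph{completely pivoted} if each $p_s$ is positive and is an entry of largest magnitude in the current Schur complement.

From now on, $q$ is a sufficiently large integer, all implied constants are absolute, and
\[
g=2^q,\qquad r=g^6,\qquad N=\tfrac14(g/2)^q.
\]

\begin{proposition}\label{prop:amplifier}
For $1\le m\le2^{q^{3/2}}$, there is a matrix $W$ of order $K=k+m$, with $g^8\le K\le m^22^{O(q)}$ and $\|W\|_{\max}\le1-\frac1{2K}$, that has the following properties. Let $\mathcal C=\{k+1,\dots,K\}$.
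\begin{enumerate}[(i)]
\item Every pivot lies in $[\frac12,8N]$. For $s\le k$, the pivot $p_s$ exceeds the magnitude of every other entry of the current Schur complement by at least $\frac1{2K}$. The Schur complement after $k$ steps is $NI_m$.
\item $\|\bm u_s\|_2,\|\bm v_s\|_2\le K^{O(1)}p_s$ for all $s$.
\item There are pairwise disjoint sets $S_{ab}\subset[k]$, for $a,b\in\mathcal C$, and coefficients $|c_s|\le1$ such that $\|\bm v_b-\sum_{s\in S_{ab}}c_s\bm v_s\|_2\le2$.
\item There are distinct indices $\rho_{ab}\in[k]$, larger than all elements of these sets, and $\nu_{ab}\in[\frac12,1]$, such that $(\bm u_{a'})_{\rho_{ab}}=-\nu_{ab}\bm 1_{a=a'}$ for all $a,a',b\in\mathcal C$.
\end{enumerate}
\end{proposition}

The proof uses two lemmas. The first raises a long diagonal from $1$ to $g$ using only $r$ pivots. Define $\eta>0$ by $(1+\eta^2)^r=g$, and let $\pi_s=(1+\eta^2)^{s-1}$. Note that $\eta^2=O(q/r)$ and $\eta^2\sum_{s=t}^{i-1}\pi_s=\pi_i-\pi_t$.

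\begin{lemma}\label{lm:ramp}
Let $d\le2^{2q^2}$. There are vectors $\bm\sigma_s\in\R^{r+d}$, $s\in[r]$, equal to $0$ in the first $s$ coordinates and $\pm1$ in the others, for which $\bm a_s=\bm e_s+\eta\bm\sigma_s$ and $\bm b_s=\bm e_s-\eta\bm\sigma_s$ satisfy the following. For $t\in[r+1]$, the matrix
\[
H_t=\sum_{s=t}^r\pi_s\bm a_s\bm b_s^T+(0_r\oplus gI_d)
\]
has $(H_t)_{ii}=\pi_t$ for all $i\ge t$, and has off-diagonal entries of magnitude at most one. The leading $r\times r$ blocks of $[\bm a_1\cdots\bm a_r]$ and $[\bm b_1\cdots\bm b_r]$ have inverses of norm at most $g^4$.
\end{lemma}

\begin{proof}
The diagonal entries follow from the identity above. Choose the signs independently and uniformly. An off-diagonal entry of $H_t$ consists of one term of magnitude at most $\eta g\le\frac12$, plus a sum of independent signs with variance at most $r\eta^4g^2=O(q^2g^{-4})$. By Hoeffding's inequality, all $2^{O(q^2)}$ of these sums lie in $[-\frac12,\frac12]$ with probability $1-o(1)$.

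In forward substitution for a column $\bm x$ of either inverse, each entry below the diagonal satisfies $\E x_i^2=\eta^2\sum_{s<i}\E x_s^2$. Hence $\E\|\bm x\|_2^2\le(1+\eta^2)^r=g$. The expected squared Frobenius norm is at most $g^7$, and Markov's inequality finishes the proof.
\end{proof}

The second lemma applies this gain $q$ times, at the cost of a constant factor in dimension each time.

\begin{lemma}\label{lm:channels}
For $1\le R\le2^{q^2}$, there is a completely pivoted matrix $W_0$ of order $K$, with $g^8\le K\le R2^{O(q)}$ and $\|W_0\|_{\max}=1$, such that:
\begin{enumerate}[(a)]
\item the pivots lie in $[1,8N]$, and the Schur complement after $K-R$ steps is $4NI_R$;
\item $\|\bm u_s\|_2,\|\bm v_s\|_2\le K^{O(1)}p_s$ for all $s$;
\item the off-diagonal entries of $\hat U$ have magnitude at most $\frac12$, and its last $R$ columns have pairwise disjoint supports.
\end{enumerate}
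\end{lemma}

\begin{proof}
We maintain a completely pivoted matrix $M=XY^T$ with $\|M\|_{\max}=1$, where the rows of $X$ and $Y$ have norm at most $2g$. The $d=(R+1)h$ columns of each factor are divided into \emph{channels} $0,\dots,R$ of size $h$. For $\beta\in[R]$, the $\beta$th of the last $R$ rows of $Y$ is supported in channel $\beta$. Initially $M=I_R$, $h=g^8$, and row $\beta$ of $X=Y$ is a unit vector in channel $\beta$. We perform the following round $q$ times.

First, multiply each channel of both $X$ and $Y$ by the same Haar orthogonal $h\times h$ matrix, and order the columns by cycling through the channels. By concentration on the sphere \cite{ledoux}, an $O(1)$-Lipschitz function of a uniform unit vector in $\R^h$ deviates from its mean by more than $\xi$ with probability at most $2e^{-\Omega(h\xi^2)}$. We apply this with $\xi=g^{-3}/2$ to single coordinates and to partial sums of squared coordinates, and then use polarization. Only $2^{O(q^2)}$ events are involved, so some choice of rotation gives
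\begin{equation}\label{eq:flat}
\|X\|_{\max},\|Y\|_{\max}\le g^{-2}\qquad\text{and}\qquad\Big|\sum_{s\le t}X_{is}Y_{js}\Big|\le|M_{ij}|+4g^2\Big(\xi+\frac1h\Big)\le2
\end{equation}
for all $i,j,t$. For the second bound, we used that the first $t$ columns contain the same number from each channel, up to one, and summed the errors over channels by Cauchy--Schwarz.

Next, with $H_1$ from Lemma \ref{lm:ramp}, replace $M$ by
\[
M^+=(H_1\oplus0)+\begin{bmatrix}0_r&0&0\\0&0_d&gY^T\\0&-\frac g2X&0\end{bmatrix}.
\]
The first $r$ steps of elimination have pivots $\pi_1,\dots,\pi_r$, and change only the part $H_1$, turning it successively into $H_2,\dots,H_{r+1}$. The next $d$ pivots equal $g$, and leave the Schur complement $\frac g2M$. By Lemma \ref{lm:ramp} and \eqref{eq:flat}, $M^+$ is completely pivoted and $\|M^+\|_{\max}=1$. The new off-diagonal entries of $\hat U$ are $0$, $\pm\eta$, or entries of $Y^T$. Each new row of $\hat U$ has at most one non-zero entry in the last $R$ columns, since each column of $Y$ lies in a single channel.

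Split the matrices with columns $\sqrt{\pi_s}\bm a_s$ and $\sqrt{\pi_s}\bm b_s$ into their first $r$ rows $A_1,B_1$ and their last $d$ rows $A_2,B_2$. Then $M^+=X^+(Y^+)^T$, where
\[
X^+=\begin{bmatrix}A_1&0&0\\A_2&gI&I\\0&0&-\frac12X\end{bmatrix},\qquad
Y^+=\begin{bmatrix}B_1&0&0\\B_2&0&gI\\0&Y&0\end{bmatrix}.
\]
The new rows have squared norm at most $g^2+g$. The last two block columns inherit their channels from $X$ and $Y$. Assign the first block column to channel $0$, and add zero columns until every channel has size $3h$. This restores all of our invariants. After $q$ rounds, we obtain a matrix $W_0$ of the stated order satisfying (a) and (c).

It remains to prove (b). In the round in which an index is created, its pivot is at least one, and its elimination vectors have norm $K^{O(1)}$ by Lemma \ref{lm:ramp}. In each later round, its pivot is multiplied by $g/2$, and its elimination vectors $\bm u,\bm v$ become
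\[
\bm u^+=(\bm y;\ \tfrac12X^T\bm u;\ \bm u)\qquad\text{and}\qquad\bm v^+=(\bm z;\ -Y^T\bm v;\ \bm v),
\]
where $\bm y=-\frac12A_1^{-T}A_2^TX^T\bm u$ and $\bm z=B_1^{-T}B_2^TY^T\bm v$. The new coordinates have norm at most $K^{O(1)}\|X^T\bm u\|_2$ and $K^{O(1)}\|Y^T\bm v\|_2$, respectively. These polynomial factors do not accumulate, because
\[
(X^+)^T\bm u^+=(0;\ \tfrac g2X^T\bm u;\ 0)\qquad\text{and}\qquad(Y^+)^T\bm v^+=(0;\ Y^T\bm v;\ -gY^T\bm v).
\]
Thus $\|X^T\bm u\|_2$ and $\|Y^T\bm v\|_2$ grow by a factor of at most $2g$ per round, four times the factor for the pivot. As $4^q\le K$, this proves (b).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:amplifier}]
Apply Lemma \ref{lm:channels} with $R=2m^2+m$. Among the last $R$ indices, name the first $m^2$ as $t_{ab}$ and the next $m^2$ as $\rho_{ab}$, for $a,b\in\mathcal C$. On the last $R$ indices, define the lower triangular matrix
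\[
\Phi=\frac12\Big(I+\sum_{a,b\in\mathcal C}\big(\bm e_b\bm e_{t_{ab}}^T+\bm e_a\bm e_{\rho_{ab}}^T\big)\Big).
\]
Its columns have one-norm at most one, so $W_0(I\oplus\Phi)$ is completely pivoted, with its last $R$ pivots equal to $2N$. The factor $L$ is multiplied on the right by $I\oplus2\Phi$. The upper right block of $\hat U$ is multiplied by $\Phi$, and its trailing block remains $I_R$.

Let $W=\mathrm{diag}(\omega_s)W_0(I\oplus\Phi)$, where $\omega_s=1-\frac s{2K}$ for $s\le k$ and $\omega_s=\frac12$ otherwise. This scaling leaves $\hat U$ unchanged. It creates the margin in (i) for entries outside the pivot row, and (c) provides the margin within that row. Property (ii) follows from (b) and the description of the factors. Since $(2\Phi-I)^2=0$, property (iv) holds with $\nu_{ab}=1/(2\omega_{\rho_{ab}})$.

Finally, let $S_{ab}$ be the support of column $t=t_{ab}$ in the factor $\hat U$ of $W_0$. These sets are disjoint by (c). In the factor $\hat U$ of $W$, column $t$ is the sum of column $b$, the vector $-\bm e_b$, and a vector $\bm c$ supported on $S_{ab}$ with entries in $[-1,1]$. Applying $\hat U^{-1}$ gives $\bm e_t=\bm e_b-\bm v_b+\sum_{s\in S_{ab}}c_s\bm v_s$, which proves (iii).
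\end{proof}

\section{Growth of Perturbed Matrices under Complete Pivoting}\label{sec:complete}

\subsection{A High-Level Outline of the Proof}
The matrix $W$ multiplies a trailing block by $N$, but it can also multiply the relative error in that block by $N$. A plain chain of such amplifiers therefore loses control once the growth is polynomial in $1/\epsilon$. We modify $W$ so that the relative error increases only by $K^{O(1)}$, which is far smaller than $N$.

Each pivot row is replaced by a family of nearly identical candidates. Their values in the pivot column lie on a parabola whose peak is displaced by one linear functional of the error. By selecting the largest candidate, the algorithm measures this functional. Property (iii) shows that each of the $m^2$ amplified errors can be recovered from its own group of measurements, and property (iv) supplies a later pivot whose selection subtracts it.

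One stage roughly squares the number of columns, so $\Theta(\log\log n)$ stages fit in an $n\times n$ matrix, each gaining a power of $n$. Alternating computation with error correction is an old idea \cite{vonneumann}. In a different setting, smoothed lower bounds valid for all small perturbations were obtained in \cite{christ}.

\subsection{Amplification with Error Correction}
Let $\delta=N^{-\Gamma}$, where $\Gamma$ is a sufficiently large absolute constant. We write $O^*(y)$ for a quantity of size at most $N^{O(1)}y$, with an exponent that does not depend on $\Gamma$.

A \emph{$\zeta$-bordering} of a matrix $Z$ is a matrix that, after a permutation of its rows, has $Z$ as its upper left block and has all other entries in $[-\zeta,\zeta]$. We say that a matrix is \emph{$\lambda$-close} to a possibly rectangular matrix $M$ if it is a $\lambda\delta^{1/2}$-bordering of
\[
M(I+E)+F,\qquad\text{where}\quad\|E\|_2\le\lambda\delta\quad\text{and}\quad\|F\|_{\max}\le\lambda\delta^3.
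\]
Here $E$ is an error shared by all rows, and $F$ is a much smaller error that is not shared.

\begin{lemma}\label{lm:stage}
Let $M$ have $m\le2^{q^{3/2}}$ columns and $\|M\|_{\max}\le1$, and let $K=k+m$ be as in Proposition \ref{prop:amplifier}. There is a matrix $M^+$ with $K$ columns, at most $1/\delta$ more rows than $M$, and $\|M^+\|_{\max}\le1$, that has the following property.

Apply complete pivoting to any matrix that is $\lambda$-close to $M^+$, with $1\le\lambda\le N$. In each of the first $k$ steps, all entries of largest magnitude lie in the first remaining column. After these steps, the Schur complement is $N/m$ times a matrix that is $K^{O(1)}\lambda$-close to $M$.
\end{lemma}

\begin{proof}
Note that $K=N^{o(1)}$, so all elimination vectors of $W$ have norm at most $N^{1+o(1)}$. Let $\bm w_s^T$ be row $s$ of $W$, and let $\tau=N^{-2}$. For $s\in[k]$, define a direction $\bm d_s$ and a gain $\gamma_s>0$ by
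\[
(\bm d_s,\gamma_s)=\begin{cases}
\big(\bm e_a+\tau\bm e_{\rho_{ab}},\ \tau\big)&\text{if }s\in S_{ab},\\[2pt]
\big(\tau^3\bm e_b-\sum_{i\in S_{ab}}c_i\bm w_i,\ N/(\nu_{ab}\tau^5)\big)&\text{if }s=\rho_{ab},\\[2pt]
(0,\ 1)&\text{otherwise.}
\end{cases}
\]
The rows of $M^+$ are the rows of $\frac1mMW_{\mathcal C,[K]}$, together with the \emph{candidates}
\[
\bm w_s(\theta)=\Big(1-\frac{\theta^2}{2\gamma_sp_s}\Big)\bm w_s+\theta\bm d_s,\qquad s\in[k],\quad\theta\in\delta^{3/2}\mathbb Z,\quad|\theta|\le N^{10}\delta.
\]
There are at most $1/\delta$ candidates. Each satisfies $\bm w_s(\theta)=\bm w_s+O^*(\delta)$, so $\|M^+\|_{\max}\le1$.

\smallskip\noindent\emph{Location of the pivots.}
Suppose that, for each $i<s$, the $i$th pivot was in column $i$ and in a candidate row $\bm w_i(\theta_i)$. The pivot block is then within $O^*(\delta)$ of the leading block of $W$, whose inverse has norm $O^*(1)$ by (i) and (ii). Compare the current Schur complement with that of $W$, regarding eliminated rows of $W$ as zero. Up to $O^*(\delta)$, each candidate row agrees with the corresponding row for $W$, and each row coming from $M$ is a combination of the rows in $\mathcal C$ with coefficients of one-norm at most one. The border entries are $O^*(\delta^{1/2})$. By the margin in (i), all entries of largest magnitude are positive and lie in column $s$, in rows $\bm w_s(\theta)$. By induction, this holds for every $s\le k$.

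\smallskip\noindent\emph{Which candidate is selected.}
For $j\in[K]$, let $j^-=\min\{j-1,k\}$. Let $\tilde{\bm v}_j$ be the vector in $\bm e_j+\mathrm{span}\{\bm e_i:i\le j^-\}$ annihilated by the first $j^-$ selected rows of $M^+(I+E)+F$, and let $\bm z_j=(I+E)\tilde{\bm v}_j$. Both vectors equal $\bm v_j+O^*(\delta)$. For $i\le j^-$ we have $\bm w_i(\theta_i)^T\bm z_j=O^*(\delta^3)$. Therefore
\begin{align}
\bm w_i^T\bm z_j&=-\theta_i\,\bm d_i^T\bm v_j+O^*(\delta^2)&&\text{for }i\le j^-,\label{eq:past}\\
(\bm z_j)_i&=\bm1_{i=j}+(E\bm v_j)_i+O^*(\delta^2)&&\text{for }i>j^-.\label{eq:future}
\end{align}
Since $\bm w_s^T\bm z_s=p_s+O^*(\delta)$, the entry of the candidate $\bm w_s(\theta)$ in the pivot column at step $s$ is
\[
\bm w_s^T\bm z_s+\theta\,\bm d_s^T\bm z_s-\frac{\theta^2}{2\gamma_s}+O^*(\delta^3).
\]
Comparing the selected candidate with the grid point nearest the peak of this parabola gives
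\begin{equation}\label{eq:peak}
\theta_s=\gamma_s\,\bm d_s^T\bm z_s+O^*(\delta^{3/2}),\qquad\text{provided that}\quad|\gamma_s\,\bm d_s^T\bm z_s|\le N^{10}\delta.
\end{equation}

Let $\xi=\lambda\delta$, so that $\|E\bm v_j\|_2\le N^{1+o(1)}\xi$ for all $j$. For $s\in S_{ab}$, equations \eqref{eq:future} and \eqref{eq:peak} give
\begin{equation}\label{eq:sensor}
\theta_s=\tau\big[(E\bm v_s)_a+O(N^{-1/2}\xi)\big].
\end{equation}
Now let $\rho=\rho_{ab}$. For $s\in S_{ab}$ we have $s<\rho$ and $\bm d_s^T\bm v_\rho=\tau$. By \eqref{eq:past}, \eqref{eq:future}, \eqref{eq:sensor}, and (iii),
\[
\bm d_\rho^T\bm z_\rho=\tau^3(E\bm v_\rho)_b+\tau\sum_{s\in S_{ab}}c_s\theta_s+O^*(\delta^2)=\tau^2\big[(E\bm v_b)_a+O(\xi)\big].
\]
The peak for this pivot has magnitude at most $N^{9+o(1)}\delta$, so \eqref{eq:peak} applies and
\begin{equation}\label{eq:relay}
\theta_{\rho_{ab}}=\frac N{\nu_{ab}\tau^3}\big[(E\bm v_b)_a+O(\xi)\big].
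\end{equation}

\smallskip\noindent\emph{Cancellation.}
Let $a,b\in\mathcal C$. By (i), $\bm w_a=N\bm e_a-\sum_{s\le k}(\bm u_a)_s\bm w_s$. Hence, by \eqref{eq:past} and \eqref{eq:future},
\[
\bm w_a^T\bm z_b=N\bm1_{a=b}+N(E\bm v_b)_a+\sum_{s\le k}(\bm u_a)_s\,\theta_s\,\bm d_s^T\bm v_b+O^*(\delta^2).
\]
If $s$ lies in one of the sets $S_{a'b'}$, then $\bm d_s^T\bm v_b=O(1)$ and $|\theta_s|\le N^{-1+o(1)}\xi$. These indices contribute at most $N^{o(1)}\xi$ in total. If $s=\rho_{a'b'}$, then $(\bm u_a)_s=-\nu_{a'b'}\bm1_{a=a'}$ by (iv), and $\bm d_s^T\bm v_b=\tau^3\bm1_{b=b'}$. Among these indices only $\rho_{ab}$ contributes, and by \eqref{eq:relay} its contribution is $-N(E\bm v_b)_a+O(N\xi)$. Thus
\[
\bm w_a^T\bm z_b=N\big(\bm1_{a=b}+O(\xi)\big).
\]
In the rows coming from $M$ and the columns in $\mathcal C$, the final Schur complement is therefore $\frac Nm(M(I+E')+F')$, with $\|E'\|_2=O(m\lambda\delta)$. The entries of $F'$ are entries of $\frac mNF\tilde{\bm v}_b$, and so are at most $K^{O(1)}\lambda\delta^3$ in magnitude by (ii).

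\smallskip\noindent\emph{The border.}
Let $\zeta=\lambda\delta^{1/2}$. By (ii), the coefficients used to eliminate any remaining row or column of $M^+(I+E)+F$ have one-norm at most $K^{O(1)}N$. So an entry lying in either a border row or a border column, but not both, ends at size at most $K^{O(1)}N\zeta$. An entry lying in both ends at size at most $\zeta+O^*(\zeta^2)$. The unselected candidates have entries $O^*(\delta)$ in the columns $\mathcal C$, and they join the border. Dividing by $N/m$ completes the proof.
\end{proof}

\subsection{A Proof of Theorem \ref{thm:complete}}

\begin{proof}[Proof of Theorem \ref{thm:complete}]
Choose $q$ as large as possible subject to $\delta^{-5}\le x$. Then $N=x^{\Theta(1)}$, and $\ell=\lfloor\frac14\log_2q\rfloor$ is $\Theta(\log\log x)$. Let $M_0=[1]$ and $M_{i+1}=M_i^+$ for $i<\ell$. The number $m_i$ of columns of $M_i$ satisfies $\log m_{i+1}\le2\log m_i+O(q)$. Hence $\log m_\ell=O(q^{5/4})$, and Lemma \ref{lm:stage} applies each time. The matrix $M_\ell$ has at most $\delta^{-2}\le n$ rows and columns. Let $A$ be $\delta^2M_\ell$, padded with zeros on the right and below. Then $\|A\|_2\le1$.

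If $\|B-A\|_{\max}\le\epsilon\le\delta^5$, then $\delta^{-2}B$ is $1$-close to $M_\ell$ and has entries in $[-2,2]$. We may apply Lemma \ref{lm:stage} $\ell$ times, since $\lambda$ never exceeds $m_\ell^{O(\ell)}=N^{o(1)}$. The resulting Schur complement is $\prod_{i<\ell}(N/m_i)$ times a matrix that is $N$-close to $[1]$. The next pivot is its entry near one, times this factor. It follows that
\[
\growth(B)\ge N^{(1-o(1))\ell}\ge x^{c\log\log x}.
\]
In all of these steps, the entries of largest magnitude lie in the first remaining column. So partial, rook, and complete pivoting have the same choices available, and the bound holds for each.
\end{proof}

\section{Growth of Perturbed Matrices under Rook Pivoting}\label{sec:rook}

\subsection{A High-Level Outline of the Proof}
The rook search can compare two entries without eliminating either. We use this to remove noise before any growth occurs. Repeated comparisons and small corrections make all entries of a perturbed sign matrix equal in magnitude, to a precision well beyond the noise level. Further elimination converts this sign matrix into any prescribed matrix, which can in turn clean a smaller one. Each stage raises the error to the power $8/7$, whereas a stage of Section \ref{sec:complete} gains only a fixed polynomial factor. The last stage delivers an accurate copy of the matrix $W$ of Section \ref{sec:amplifier}.

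\subsection{Encoding by Signs}
The simulation of real matrices by matrices with restricted entries, in the study of growth, is due to Edelman and Urschel \cite{edelmanurschel}. We need the following form of it.

\begin{lemma}\label{lm:signs}
Let $Z\in\R^{m\times m}$ have entries in $(-1,1)\cap2^{-b}\mathbb Z$. There is a $\pm1$ matrix $\Sigma$ of order $k+m=O(m^2b)$, with first row and column all ones, whose elimination without interchanges reaches $2Z$ after $k$ steps. Each of these $k$ pivots has magnitude at least one and is a largest entry of its row and column. The corresponding leading blocks have inverses of norm $(k+m)^{O(1)}$.
\end{lemma}

\begin{proof}
Begin with an $m\times m$ zero matrix. For each $(i,j)$, place before it a $b\times b$ diagonal block $T$, with $2$ on the diagonal and $-1$ on the superdiagonal. Put $-\mathrm{sign}(Z_{ij})$ in row $i$ and the first column of $T$, and put the binary digits of $|Z_{ij}|$ in column $j$ and the rows of $T$. As $(T^{-1})_{1t}=2^{-t}$, the resulting matrix $Z_1$ reduces to $Z$. All of the pivots equal $2$, and all other entries in their rows and columns have magnitude at most one.

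The matrix $Z_1$ has $O(m^2b)$ non-zero entries, all in $\{-1,1,2\}$. By writing its positive part as a sum of matrix units, we factor that part as $XY$, with $0/1$ factors and inner dimension $O(m^2b)$. The $0/1$ matrix
\[
Z_2=\begin{bmatrix}I&Y\\X&\max(-Z_1,0)\end{bmatrix}
\]
reduces to $-Z_1$ with unit pivots, each largest in its row and column. Finally, $\Sigma=\bm1\bm1^T-2(0_1\oplus Z_2)$ reduces to $-2Z_2$ in one step. Within each of these three phases the pivot blocks have bounded inverses, so the last claim follows from block inversion.
\end{proof}

\subsection{Removing Noise}

\begin{lemma}\label{lm:purify}
There is an absolute constant $C$ such that the following holds for all sufficiently large $m$. Let $Z\in\R^{m\times m}$ with $\|Z\|_{\max}\le1$, and let $2^{-m}\le\delta\le m^{-C}$. There is a matrix $Z^+$ of order $m^8$, with $\|Z^+\|_{\max}\le1$, that has the following property.

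Let $\zeta\le m^{-C}$, and apply rook pivoting to a $\zeta$-bordering of any matrix within $\delta$ of $Z^+$ entrywise. Then some Schur complement is a scalar in $[\frac13,1]$ times an $m^C(\zeta+\delta^{1/3})$-bordering of a matrix within $\delta^{8/7}$ of $Z$ entrywise.
\end{lemma}

\begin{proof}
In this proof, $\widetilde O(y)$ denotes a quantity of size at most $m^{O(1)}y$, with an exponent that does not depend on $C$. Round $Z$ to $b=2m$ binary digits, with error at most $\delta^2$, and let $\Sigma$ be the matrix of order $O(m^3)$ from Lemma \ref{lm:signs}. The \emph{workspace} is $\Sigma$, extended by three auxiliary rows $\alpha_0,\alpha_+,\alpha_-$ and two auxiliary columns $\kappa_+,\kappa_-$, all filled with ones.

We describe $4Z^+$, whose entries are perturbed by at most $4\delta$. It consists of a sequence of $O(m^7)$ \emph{instructions}, each with its own rows and its own consecutive columns, followed by the workspace and then by zero padding. We count the padding as part of the border. All unspecified entries are zero. We first describe the instructions without noise.

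\smallskip\noindent\emph{Shifts.}
A shift changes the magnitude of a workspace entry $(i,j)$ by a prescribed amount $\eta=O(\delta^{1/3})$. It has one row and one column, which meet in a $1$. Its column has the entry $\pm\sqrt{|\eta|}$ in row $i$, with the appropriate sign, and its row has the entry $\sqrt{|\eta|}$ in column $j$. The search stops immediately at the $1$.

\smallskip\noindent\emph{Branches.}
A branch conditionally lowers the magnitude of an entry $(i,j)$ of $\Sigma$ by $\eta\in(0,16\delta]$. It has columns $c_0,c_+,c_-$, in this order, and rows $x_+,x_-,y,y_0$. Its entries, including those in the auxiliary rows, are shown on the left below.
\[
\begin{array}{c|rrr}
&c_0&c_+&c_-\\\hline
x_+&0.4&4&3\\
x_-&0.4&3&4\\
y&0&2&-2\\
y_0&0.4&-2&-2\\
\alpha_0&0.5&0&0\\
\alpha_+&0&h&0\\
\alpha_-&0&0&h
\end{array}
\qquad\qquad
\begin{array}{c|rr}
&c_0&c_-\\\hline
x_-&0.1&1.75\\
y&-0.2&-3.5\\
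y_0&0.6&-0.5\\
\alpha_0&0.5&0\\
\alpha_+&-0.1h&-0.75h\\
\alpha_-&0&h
\end{array}
\]
The value $h$ decreases from $2$ to $\frac32$ in equal steps over the successive branches. In addition, row $x_+$ has the entry $\sqrt\eta$ in column $j$, and row $i$ has the entries $\Sigma_{ij}\sqrt\eta\,(0.4,4,3)$ in the columns of the branch.

The search starts in column $c_0$ and moves to row $\alpha_0$. Suppose that it later reaches row $\alpha_+$. It then moves to the column $c_+$ of the current branch, which has the largest remaining $h$, and stops at $(x_+,c_+)$. This pivot leaves the array on the right, whose two columns come first, in some order. If $c_0$ is first, the pivot is $(y_0,c_0)$, and then the last column has $-\frac{11}3$ in row $y$ and no other entry above $2$ in magnitude. If $c_-$ is first, the pivot is $(y,c_-)$, and then the last column has $\frac{22}{35}$ in row $y_0$ and no other entry above $\frac12$ in magnitude. In both cases the pivot rows are $x_+,y,y_0$, and the magnitude of the entry $(i,j)$ drops by $\eta$.

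By symmetry, if the search reaches $\alpha_-$ instead, then the pivot rows are $x_-,y,y_0$ and the workspace is unchanged. In either outcome, the auxiliary rows change by $O(\delta^{1/2})$. The unused row is left with entries $O(\delta^{1/2})$ and joins the border.

\smallskip\noindent\emph{The effect of noise.}
While instructions are being executed, the pivot block is within $O(\delta)$ entrywise of a block diagonal matrix with bounded inverse. So the Schur complement is within $\widetilde O(\delta)$ of the one produced by the same pivots without noise, and the border entries are $\widetilde O(\zeta+\delta^{1/2})$. None of the moves described above is affected.

On $\Sigma$ we can say more. The entries coupling its rows and columns to the instructions are $O(\delta^{1/6})$, and are perturbed by $O(\delta)$. Define the \emph{ideal magnitude} of an entry of $\Sigma$ to be its initial perturbed magnitude, plus the noiseless changes made to it so far. The Schur complement formula shows that, between instructions,
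\begin{equation}\label{eq:ideal}
\text{actual magnitude}=\text{ideal magnitude}+\widetilde O(\delta^{7/6}).
\end{equation}

\smallskip\noindent\emph{Comparisons.}
Let $\beta=\delta^{1/3}$. Between comparisons, all workspace entries will have magnitude $1+\widetilde O(\delta^{1/2})$, so shifts by multiples of $\beta$ determine the route of the search. To compare $(i,j)$ with $(1,j)$, where $i>1$, we make the shifts
\[
(\alpha_0,j):\beta,\qquad(i,j):2\beta-\eta,\qquad(1,j):2\beta,\qquad(i,\kappa_+),(1,\kappa_-):3\beta,\qquad(\alpha_\pm,\kappa_\pm):4\beta.
\]
From row $\alpha_0$, the search enters column $j$. It then follows either $i\to\kappa_+\to\alpha_+$ or $1\to\kappa_-\to\alpha_-$, according to which of the two entries is larger. To compare $(1,j)$ with $(1,1)$, where $j>1$, we instead make the shifts
\[
(\alpha_0,\kappa_+):\beta,\qquad(1,\kappa_+):2\beta,\qquad(1,j):3\beta-\eta,\qquad(1,1):3\beta,\qquad(\alpha_+,j),(\alpha_-,1):4\beta.
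\]
Now the search reaches row $1$ through $\kappa_+$, and continues through column $j$ to $\alpha_+$ or through column $1$ to $\alpha_-$.

In both cases, we follow the shifts by a branch of size $\eta$ on the first of the two compared entries, and then by shifts that undo the earlier ones. Let $\Delta$ be the ideal magnitude of the first entry minus that of the second. By \eqref{eq:ideal}, there is $\xi=\widetilde O(\delta^{7/6})$ such that one of two things happens. Either $\Delta\ge\eta-\xi$ and $\Delta$ is lowered by $\eta$, or $\Delta\le\eta+\xi$ and $\Delta$ is unchanged. In particular, a value in $[-\xi,2\eta+\xi]$ is sent into $[-\xi,\eta+\xi]$.

\smallskip\noindent\emph{The program.}
We first match each other entry of the first row of $\Sigma$ to the entry $(1,1)$, and then match each remaining entry to the top entry of its column. At the start of each match, $|\Delta|\le9\delta$. We shift the entry by $16\delta$, and make comparisons with $\eta=16\delta,8\delta,\dots$ until $\eta\le\delta^2$. This takes $O(m)$ instructions per entry. At the end, the block of $\Sigma$ equals $\mu\Sigma+\widetilde O(\delta^{7/6})$, where $\mu=1+O(\delta)$ is the ideal magnitude of the entry $(1,1)$.

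To break ties, let $\beta'=\delta^{15/13}$, noting that $\frac87<\frac{15}{13}<\frac76$. Shift each entry $(i,j)$ of $\Sigma$ by $(1-i\beta')(1-j\beta')-1$. Also shift the auxiliary entries in the first row and column of the workspace by $-\beta$. This completes the list of instructions. The block of $\Sigma$ now equals
\[
\mu\,\Omega\Sigma\Omega+\widetilde O(\delta^{7/6}),\qquad\Omega=\mathrm{diag}(1-i\beta').
\]
The next pivot is its $(1,1)$ entry. After this pivot, the auxiliary rows and columns have workspace entries $O(\beta)$ and join the border. By Lemma \ref{lm:signs}, each subsequent diagonal pivot of $\mu\,\Omega\Sigma\Omega$, up to the $k$th, exceeds the rest of its row and column in magnitude by at least $\beta'/2$. Meanwhile, the errors remain $\widetilde O(\delta^{7/6})$ and the border remains $\widetilde O(\zeta+\beta)$. So rook pivoting follows the diagonal and reaches $2\mu Z+\widetilde O(\beta')$, with a border of size $\widetilde O(\zeta+\beta)$. Dividing by four gives the result, for $C$ sufficiently large.
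\end{proof}

\subsection{A Proof of Theorem \ref{thm:rook}}

\begin{proof}[Proof of Theorem \ref{thm:rook}]
Let $Z_0=W$ be the matrix of Proposition \ref{prop:amplifier} with $m=1$, so that $K=2^{\Theta(q)}$. With $\Gamma$ a sufficiently large constant, set
\[
m_i=K^{8^i}\qquad\text{and}\qquad\delta_i=N^{-\Gamma(7/8)^i}.
\]
Let $C_1$ be a sufficiently large constant, and let $\ell$ be the largest index with $\delta_\ell\le m_\ell^{-C_1}$. For $1\le i\le\ell$, let $Z_i=Z_{i-1}^+$ be given by Lemma \ref{lm:purify} with parameters $m_{i-1}$ and $\delta_i$. The condition $\delta_i\ge2^{-m_{i-1}}$ holds because $\log N=O(q^2)$ and $K\ge2^{8q}$.

The choice of $\ell$ gives $(64/7)^\ell=\Theta(q)$, and hence
\[
\log(1/\delta_\ell)=\Theta(q^{2-\chi}),\qquad\text{where}\quad\chi=\frac{\log(8/7)}{\log(64/7)}>0.06.
\]
We may therefore choose $q=\Theta((\log x)^{1/(2-\chi)})$ so that $\delta_\ell^{-2}\le x$. Let $A$ be $Z_\ell/m_\ell$, padded with zeros to order $n$. Then $\|A\|_2\le1$. If $\|B-A\|_{\max}\le\epsilon$, then $m_\ell B$ has entries in $[-2,2]$ and is a $\delta_\ell$-bordering of a matrix within $\delta_\ell$ of $Z_\ell$.

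Apply Lemma \ref{lm:purify} $\ell$ times. This is permitted because the border never exceeds
\[
\zeta=\delta_\ell^{1/3}\prod_{i<\ell}2m_i^C\le m_\ell^{C-C_1/3}.
\]
Up to a scalar factor of at least $3^{-\ell}$, we arrive at a $\zeta$-bordering of a matrix within $N^{-\Gamma}$ of $W$. Under diagonal pivots, the Schur complements and elimination vectors of the latter matrix are within $N^{O(1)-\Gamma}$ of those of $W$. By Proposition \ref{prop:amplifier}(ii), the border entries in the row and column of the $s$th pivot are at most $\zeta K^{O(1)}p_s<p_s/2$ in magnitude. Together with (i), this shows that rook pivoting follows the diagonal for $K$ steps, the last with a pivot of at least $N/2$. Consequently,
\[
\log\growth(B)\ge\log(3^{-\ell}N/4)=\Omega(q^2)=\Omega\big((\log x)^{2/(2-\chi)}\big).
\]
Since $2/(2-\chi)>1.03$, this is at least $(\log x)^{1.03}$ for sufficiently large $x$.
\end{proof}

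\end{document}
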